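# A Short Proof of the Countdown Characterization of Delayed Postdictive Completeness in Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner in the limit reads the values of a computable function one at a time and has to settle on a program for it. It is *postdictively complete* iff each of its hypotheses reproduces the values read so far.

Case and Kötzing let the learner put off this duty, separately for each value, for as long as it can continue a countdown along a graph. Their main result says that a graph $G'$ gives all the learning power of a computable graph $G$ iff countdowns in $G$ can be computably translated, step by step, into countdowns in $G'$.

This paper proves that result in full generality by a short argument that needs no recursion theorem. The functions to be learned are the plays of a game in which a program makes moves and each move is answered by its runtime. We also give short proofs of the corollaries for other criteria and of Case and Kötzing's theorem comparing those criteria.

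## 1 Introduction

In Ex-learning, which goes back to Gold [Gol67], a learner receives longer and longer initial segments of a computable function $g$ and answers each with a program. It succeeds iff its answers are eventually one fixed program for $g$. *Postdictive completeness* asks in addition that each answer compute all the data received. *Postdictive consistency* asks only that no answer halt with a value contradicting them.[^1]

Akama and Zeugmann [AZ08] exempted the last $\delta$ data from postdictive completeness and obtained a strict hierarchy in $\delta$. Case and Kötzing [CK08] replaced the constant $\delta$ by a countdown in a graph without infinite computable paths, adapting the countdowns used for mind changes in [FS93, SSV04]. Their main result [CK08, Theorem 4.14] determines exactly how learning power depends on the graph. It is Theorem 3.2 below.

The hard direction extracts a translation of countdowns from an inclusion of learning criteria. The only earlier proof known to us is the one in [CK08]. It uses functions whose values each carry a program, a vector of counts and a time bound, together with a predicate validating these. It then studies a partial search under the assumption that a program computes exactly a given finite sequence. Finally it applies a diagonalization lemma with six conditions [CK08, Lemma 4.2], proved by a self-referential construction in stages.

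Our functions instead begin with a program for a *strategy*, that is, a rule for extending finite sequences. They go on to list the moves of that strategy, each followed by the time taken to compute it. The strategy needed against a given learner is "play the least path that changes the learner's mind". This rule mentions neither its own index nor its own runtime, so no self-reference arises. The only result from computability theory that the proof uses is the s-m-n theorem.

Several ingredients are borrowed. The easy direction, and the last step of reading the translation off a learner that keeps a wrong hypothesis, are from [CK08]. So is the idea of placing counts and runtimes in the data; runtimes in the data are an older device in consistent learning (see [AZ08, ZZ08]). Making a set decidable by attaching runtimes is a form of Craig's trick [Cra53]. Claim 2 below is a variant of the locking sequence argument of Blum and Blum [BB75]. Our plays are those of a Banach–Mazur game on the computable functions, as studied by Lisagor [Lis81].

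Section 2 gives the definitions, and Section 3.1 contains the entire proof of the main result. Section 3.2, which that proof does not need, treats the theorem comparing the criteria [CK08, Theorem 4.3] and extends the characterization to all of them.

## 2 Mathematical Preliminaries

For general computability theory we refer to [Rog67]. $\mathcal R$ is the set of total computable functions $\mathbb N\to\mathbb N$. Program $e$ computes the partial function $\varphi_e$. If $\varphi_e(x)$ is defined, written $\varphi_e(x){\downarrow}$, then $\Phi_e(x)\geq 1$ is the number of steps it takes. We fix a bijective pairing function $\langle\cdot,\cdot\rangle$ which, like its first projection $\pi_1$, is computable in linear time [RC94].

Finite sequences of numbers are identified with numbers by a computable bijection, and "least" refers to this coding. A sequence $\sigma$ has length $\#\sigma$ and entries $\sigma(0),\sigma(1),\dots$, the final one being $\mathrm{last}(\sigma)$. We write $\varnothing$ for the empty sequence, $\diamond$ for concatenation and $\subseteq$ for "is an initial segment of". The first $i$ values of a sequence or function $g$ form $g[i]$. The sequence with the single entry $x$ is $\overline x$, and $\overline x^{\,i}$ consists of $i\le\infty$ copies of $x$.

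By s-m-n there is $z\in\mathcal R$ such that, for all $\sigma$,

$$\varphi_{z(\sigma)}=\sigma\diamond\overline 0^{\,\infty}.$$

We let $z$ first delete trailing zeros, so that $z(\sigma\diamond\overline0)=z(\sigma)$.

### 2.1 Countdown Graphs

**Definition 2.1.** A *graph* is a set $G\subseteq\mathbb N$ with a binary relation $\to$ on it. It is *computable* iff the set and the relation are decidable. A *$G$-path* is a nonempty finite sequence $v_0\to\dots\to v_m$ of elements of $G$, and $\vec G$ is the set of $G$-paths. We call $G$ a *countdown graph* iff no $r\in\mathcal R$ satisfies $r(i)\to r(i+1)$ for all $i$. The countdown graphs form the set $\mathcal G$, and the computable ones form $\mathcal G_{\rm comp}$.

### 2.2 Limit Learning with Delayed Postdiction

A partial computable $h$ *Ex-learns* $g\in\mathcal R$ iff all $h(g[x])$ are defined and almost all of them equal one program for $g$. It Ex-learns a set iff it Ex-learns each member.

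A *learner* is a partial computable function $\sigma\mapsto\langle h(\sigma),f(\sigma)\rangle$, written $\langle h,f\rangle$. Here $h(\sigma)$ is the hypothesis, and $f(\sigma)$ is a sequence whose entry $f(\sigma)(n)$ is the current count for datum $n$. Missing entries are read as $0$.

**Definition 2.2.** For $n<\#\sigma$, the countdown for datum $n$ is

$$\mathrm{row}(n,f,\sigma):=\big(f(\sigma[n+1])(n),\ f(\sigma[n+2])(n),\ \dots,\ f(\sigma)(n)\big).$$

The positions whose countdown has ended form the set[^2]

$$\bot_G(f,\sigma):=\{n<\#\sigma\mid \mathrm{row}(n,f,\sigma)\notin\vec G\}.$$

We call $\langle h,f\rangle$ *$G$-complete at $\sigma$* iff it is defined on all initial segments of $\sigma$ and $\varphi_{h(\sigma)}(n){\downarrow}=\sigma(n)$ for all $n\in\bot_G(f,\sigma)$. Being *$G$-consistent at $\sigma$* is the same, except that $\varphi_{h(\sigma)}(n)$ may also be undefined.

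**Definition 2.3.** A set $\mathcal S\subseteq\mathcal R$ belongs to one of the following classes iff there is a learner $\langle h,f\rangle$ such that $h$ Ex-learns $\mathcal S$ and the stated condition holds.

- $\mathbf{Pcp}_G\mathbf{Ex}$: the learner is $G$-complete at all initial segments of members of $\mathcal S$.
- $\mathcal R\mathbf{Pcp}_G\mathbf{Ex}$: the same holds, and the learner is total.
- $\mathcal T\mathbf{Pcp}_G\mathbf{Ex}$: the learner is $G$-complete at every finite sequence, and hence total.

The three $\mathbf{Pcs}$ classes are defined likewise, with "consistent" for "complete". The empty graph $\varnothing$ gives the criteria without delay.

## 3 General Results

### 3.1 Results Comparing Graphs

**Definition 3.1** ([CK08]). We write $G\le_{CD}G'$ iff there is $k\in\mathcal R$ such that

$$\forall\tau\in\vec G:\quad\big(k(\tau[1]),k(\tau[2]),\dots,k(\tau)\big)\in\vec{G'}.\tag{1}$$

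In other words, $k$ sends one-vertex paths to vertices of $G'$, and each further step in $G$ moves the value of $k$ along an edge of $G'$.

**Theorem 3.2** ([CK08, Theorem 4.14]). *For all $G\in\mathcal G_{\rm comp}$ and $G'\in\mathcal G$,*

$$\mathcal T\mathbf{Pcp}_G\mathbf{Ex}\subseteq\mathcal T\mathbf{Pcp}_{G'}\mathbf{Ex}\iff G\le_{CD}G'.$$

*Proof.* "$\Leftarrow$": Let $k$ satisfy (1). Given a learner $\langle h,f\rangle$, put $f'(\sigma)(n):=k(\mathrm{row}(n,f,\sigma))$ for $n<\#\sigma$. If $\mathrm{row}(n,f,\sigma)$ is a $G$-path $\tau$, then $\mathrm{row}(n,f',\sigma)$ is the $G'$-path in (1). Hence $\bot_{G'}(f',\sigma)\subseteq\bot_G(f,\sigma)$, and $\langle h,f'\rangle$ is $G'$-complete wherever $\langle h,f\rangle$ is $G$-complete.

"$\Rightarrow$": Call a finite sequence $\beta$ a *block* iff it is empty or $\pi_1\circ\beta\in\vec G$. Being a block is decidable, and initial segments of blocks are blocks.

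For each program $e$, reading its outputs as sequences, define

$$\rho^e_0:=\overline e,\qquad \rho^e_{s+1}:=\rho^e_s\diamond\varphi_e(\rho^e_s)\diamond\overline{\Phi_e(\rho^e_s)},\tag{2}$$

for as long as the computations halt. Call these sequences *records*. By s-m-n there is $p\in\mathcal R$ with $\varphi_{p(e)}=\bigcup_s\rho^e_s$ for all $e$.

Being a record is decidable, because a record contains the runtime of every computation used to make it. Indeed, to test a nonempty $\rho$, run (2) with $e=\rho(0)$ for at most $\#\rho$ rounds, stopping if a computation takes more steps than the largest entry of $\rho$. Accept iff $\rho$ has appeared.

So we can define a total computable learner by

$$h(\sigma):=\begin{cases}p(\sigma(0)),&\text{if }\sigma=\rho\diamond\beta\text{ for some record }\rho\text{ and block }\beta;\\ z(\sigma),&\text{otherwise,}\end{cases}\tag{3}$$

and $f(\sigma)(n):=\pi_1(\mathrm{last}(\sigma))$ for $n<\#\sigma$. Let $\mathcal S_G$ be the set of all functions that $h$ Ex-learns.

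**Claim 1:** $\mathcal S_G\in\mathcal T\mathbf{Pcp}_G\mathbf{Ex}$.

*Proof.* We check that $\langle h,f\rangle$ is $G$-complete at each $\sigma$. In the second case of (3), the hypothesis computes all of $\sigma$. In the first case it computes all of $\rho$. For each remaining position $n$, $\mathrm{row}(n,f,\sigma)$ is a nonempty final segment of the path $\pi_1\circ\beta$, so $n\notin\bot_G(f,\sigma)$. □ (for Claim 1)

By Claim 1 and the assumed inclusion, some $\langle h',f'\rangle$ witnesses $\mathcal S_G\in\mathcal T\mathbf{Pcp}_{G'}\mathbf{Ex}$.

**Claim 2:** There is $\sigma$ such that $h'(\sigma\diamond\beta)=h'(\sigma)$ for all blocks $\beta$.

*Proof.* Otherwise the function

$$\sigma\mapsto\text{the least block }\beta\text{ with }h'(\sigma\diamond\beta)\neq h'(\sigma)$$

is total and computable. Let $e$ be any program for it. Then all $\rho^e_s$ exist, and $g:=\varphi_{p(e)}$ is total. By (2), every nonempty initial segment of $g$ is a record followed by a block. Thus $h$ outputs $p(e)$ on all of them, and $g\in\mathcal S_G$. But $h'$ changes its mind between $\rho^e_s$ and $\rho^e_s\diamond\varphi_e(\rho^e_s)$ for every $s$. So $h'$ does not Ex-learn $g$, a contradiction. □ (for Claim 2)

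Fix such a $\sigma$ and let $n:=\#\sigma$. Fix $c\in\{0,1\}$ such that $\varphi_{h'(\sigma)}(n)$ is undefined or is a pair whose second component is not $c$. For any sequence $\tau$, let $\hat\tau$ result from replacing each entry $v$ by $\langle v,c\rangle$. Define $k\in\mathcal R$ by

$$k(\tau):=f'(\sigma\diamond\hat\tau)(n).$$

Let $\tau\in\vec G$. Then $\hat\tau$ is a block, so the hypothesis on $\sigma\diamond\hat\tau$ is still $h'(\sigma)$. By the choice of $c$, it does not compute the datum $\langle\tau(0),c\rangle$ at position $n$. By $G'$-completeness, the countdown for $n$ has therefore not ended:

$$\big(k(\tau[1]),\dots,k(\tau)\big)=\mathrm{row}(n,f',\sigma\diamond\hat\tau)\in\vec{G'}.$$

This is (1). □ (for Theorem)

### 3.2 Results Comparing Criteria

The proofs in this section use the following observation.

**Remark 3.3.** Let $G\in\mathcal G$ and $g\in\mathcal R$, and let the learner $\langle h,f\rangle$ be defined on all $g[x]$. Then each $n$ lies in $\bot_G(f,g[x])$ for some $x$. Otherwise $i\mapsto f(g[n+i+1])(n)$ would be an infinite computable path.

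**Theorem 3.4** ([CK08, Theorem 4.3]). *The criteria are related as follows.*

$$\forall G\in\mathcal G_{\rm comp}:\ \mathcal T\mathbf{Pcp}_G\mathbf{Ex}=\mathcal T\mathbf{Pcs}_G\mathbf{Ex}.\tag{4}$$

$$\mathcal R\mathbf{Pcs}_\varnothing\mathbf{Ex}\not\subseteq\bigcup_{G\in\mathcal G}\mathbf{Pcp}_G\mathbf{Ex}.\tag{5}$$

$$\mathcal R\mathbf{Pcp}_\varnothing\mathbf{Ex}\not\subseteq\bigcup_{G\in\mathcal G}\mathcal T\mathbf{Pcp}_G\mathbf{Ex}.\tag{6}$$

$$\mathbf{Pcp}_\varnothing\mathbf{Ex}\not\subseteq\bigcup_{G\in\mathcal G_{\rm comp}}\mathcal R\mathbf{Pcs}_G\mathbf{Ex}.\tag{7}$$

*In (5) and (6), the learner for the left side can be taken to run in linear time and to be transductive, that is, to read only the latest datum.*

For $G=\varnothing$, (4) is due to Fulk [Ful88]. For (5) and (6) we keep the self-describing sets of [CK08] and merge the two arguments given there. This is the only place where we use Kleene's recursion theorem, which says that for each partial computable $\psi$ there is $e$ with $\varphi_e=\psi(e,\cdot)$. For (7), proved in [CK08] with the operator recursion theorem, we use a self-learning set in the style of [CK11].

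*Proof of (4).* Completeness implies consistency, which gives "$\subseteq$". Let $\langle h,f\rangle$ be $G$-consistent everywhere. As $G$ is computable, s-m-n gives $q\in\mathcal R$ with

$$\varphi_{q(e)}(n)=\tau(n)\quad\text{for the least }\tau\text{ such that }h(\tau)=e\text{ and }n\in\bot_G(f,\tau),$$

the value being undefined if there is no such $\tau$. Put $h'(\sigma):=q(h(\sigma))$ if this program outputs $\sigma(n)$ on every $n\in\bot_G(f,\sigma)$, and $h'(\sigma):=z(\sigma)$ otherwise. All computations in this test halt, since $\sigma$ itself is a candidate for $\tau$. So $\langle h',f\rangle$ is total computable and $G$-complete everywhere.

Suppose $h$ converges on $g$ to a program $e$ for $g$. For each $n$, the countdown for $n$ along $g$ ends by Remark 3.3 and stays ended, so the search for $\tau$ succeeds. Consistency at $\tau$ gives $\tau(n)=\varphi_e(n)=g(n)$. Thus $\varphi_{q(e)}=g$, and $h'$ converges on $g$ to $q(e)$. □ (for (4))

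*Proof of (5) and (6).* Let $\ell(\varnothing):=0$ and otherwise $\ell(\sigma):=\pi_1(\mathrm{last}(\sigma))$. With a constant second output, this is a linear time transductive learner. Among the functions that $\ell$ Ex-learns, let $\mathcal A$ consist of those along which it is $\varnothing$-complete, and $\mathcal B\supseteq\mathcal A$ of those along which it is $\varnothing$-consistent. Suppose that, for some $G\in\mathcal G$, $\langle h,f\rangle$ witnesses either $\mathcal A\in\mathcal T\mathbf{Pcp}_G\mathbf{Ex}$ or $\mathcal B\in\mathbf{Pcp}_G\mathbf{Ex}$.

By the recursion theorem, there is $e$ with $\varphi_e=\bigcup_s\sigma_s$, where $\sigma_0=\varnothing$ and $\sigma_{s+1}$ is the first sequence found by dovetailing that has the form $\sigma_s\diamond\overline{\langle e,c\rangle}^{\,i}$ and satisfies $h(\sigma_{s+1}){\downarrow}\ne h(\sigma_s){\downarrow}$. If all $\sigma_s$ existed, $\varphi_e$ would be a member of $\mathcal A$ on which $h$ does not converge. So there is a last one, $\sigma=\varphi_e$. Put $g_c:=\sigma\diamond\overline{\langle e,c\rangle}^{\,\infty}$.

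The learner $\langle h,f\rangle$ is $G$-complete at each finite $\tau\subseteq g_c$. In the first case this is assumed. In the second, the recursion theorem gives $e'$ with $\varphi_{e'}=\tau\diamond\overline{\langle e',0\rangle}^{\,\infty}$. Along this function, $\ell$ outputs $e$ on the nonempty initial segments of $\tau$, and $e'$ afterwards. Since $\varphi_e\subseteq g_c$ does not contradict $\tau$, we get $\varphi_{e'}\in\mathcal B$, and completeness at $\tau$ follows.

Choose $c$ such that $h(\sigma)$ does not compute $\langle e,c\rangle$ at position $\#\sigma$. Since the search from $\sigma$ fails, $h$ keeps this hypothesis forever along $g_c$. So the countdown for $\#\sigma$ never ends, contrary to Remark 3.3. □ (for (5) and (6))

*Proof of (7).* Let $u(\varnothing):=0$ and otherwise $u(\sigma):=\varphi_{\sigma(0)}(\sigma)$. Let $\mathcal U\in\mathbf{Pcp}_\varnothing\mathbf{Ex}$ be the set of functions that $u$ Ex-learns with every hypothesis computing all data seen. Suppose $\langle h,f\rangle$ witnesses $\mathcal U\in\mathcal R\mathbf{Pcs}_G\mathbf{Ex}$ for some $G\in\mathcal G_{\rm comp}$.

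For $c\in\{0,1\}$, let $F_c(\sigma)$ be the shortest sequence $\tau=\sigma\diamond\overline c^{\,i}$ with $\#\sigma\in\bot_G(f,\tau)$. It exists by Remark 3.3, properly extends $\sigma$, and is computable from $\sigma$. Put $F(\sigma):=F_0(\sigma)$ if $h(F_0(\sigma))\ne h(\sigma)$, and $F(\sigma):=F_1(\sigma)$ otherwise. By s-m-n, the total functions $g_b:=\bigcup_sF^s(\overline b)$ have programs $r(b)$ with $r\in\mathcal R$. Let $a$ be a program for the total function

$$\sigma\mapsto\begin{cases}r(\sigma(0)),&\text{if }\varnothing\ne\sigma\subseteq g_{\sigma(0)};\\ z(\sigma),&\text{otherwise.}\end{cases}$$

Each of its hypotheses computes all data seen, and it Ex-learns every $g_b$ and every eventually zero function. It agrees with $u$ on sequences beginning with $a$. Hence $\mathcal U$ contains $g_a$ and an extension of every such sequence, so $\langle h,f\rangle$ is $G$-consistent at all of these sequences.

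Let $h$ converge on $g_a$ to the program $e$ for $g_a$. For large $s$ and $\sigma=F^s(\overline a)$, we have $h(F(\sigma))=h(\sigma)=e$. By the definition of $F$, this forces $h(F_0(\sigma))=h(F_1(\sigma))=e$. As $\varphi_e$ is total, consistency gives both $\varphi_e(\#\sigma)=0$ and $\varphi_e(\#\sigma)=1$, a contradiction. □ (for (7))

The two corollaries below carry Theorem 3.2 over to the other criteria. They are [CK08, Corollaries 4.15 and 4.16], obtained here without the union theorem used there.

**Corollary 3.5.** *For each $G\in\mathcal G_{\rm comp}$,*

$$\mathcal S_G\in\mathcal T\mathbf{Pcp}_G\mathbf{Ex}\setminus\bigcup_{\substack{G'\in\mathcal G_{\rm comp}\\ G\not\le_{CD}G'}}\mathbf{Pcs}_{G'}\mathbf{Ex}.$$

*Proof.* We first show that $\mathcal S_G$ contains every eventually zero function $g$. Records of length above $1$ end in a positive number, so only finitely many records are initial segments of $g$. Each is followed in $g$ by only finitely many blocks, since no tail of $\pi_1\circ g$ is an infinite path in $G$. So the second case of (3) applies to almost all $g[x]$, and $g\in\mathcal S_G$.

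A learner witnessing $\mathcal S_G\in\mathbf{Pcs}_{G'}\mathbf{Ex}$ is therefore $G'$-consistent at every sequence. For $G'\in\mathcal G_{\rm comp}$, (4) then gives $\mathcal S_G\in\mathcal T\mathbf{Pcp}_{G'}\mathbf{Ex}$. The proof of Theorem 3.2 derived $G\le_{CD}G'$ from this membership alone. □

**Corollary 3.6.** *Let $G,G'\in\mathcal G_{\rm comp}$, and let $I$ be any of $\mathbf{Pcp}$, $\mathcal R\mathbf{Pcp}$, $\mathcal T\mathbf{Pcp}$, $\mathbf{Pcs}$, $\mathcal R\mathbf{Pcs}$, $\mathcal T\mathbf{Pcs}$. Then*

$$I_G\mathbf{Ex}\subseteq I_{G'}\mathbf{Ex}\iff G\le_{CD}G'.$$

*Proof.* "$\Leftarrow$": The translation in the proof of Theorem 3.2 keeps the hypotheses and does not enlarge $\bot$. It is defined at $\sigma$ whenever the given learner is defined on all initial segments of $\sigma$. So it works for each $I$.

"$\Rightarrow$": We have $\mathcal S_G\in I_G\mathbf{Ex}\subseteq I_{G'}\mathbf{Ex}\subseteq\mathbf{Pcs}_{G'}\mathbf{Ex}$, so Corollary 3.5 applies. □

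[^1]: These are the terms of [CK08]. Most other authors say *consistent* and *conformal*, respectively.

[^2]: As in Definition 2.7, equation (17) and the proofs of [CK08], the counts issued together with a hypothesis already apply to that hypothesis. In [CK08], all countdowns also end once some $f(\sigma)$ is not a sequence of length $\#\sigma$. Cutting or padding $f(\sigma)$ to that length shows that the same sets are learnable under both conventions. For the empty graph the two conventions coincide.
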